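# Sharp Gauß and Markov–Gauß Inequalities for Stationary Processes with a Unimodal Marginal Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gauß's inequality and its Markov version gain factors 4/9 and 1/2 from unimodality. We determine how much of this gain remains when a stationary process is watched during a time window of length $T$. The paths are assumed absolutely continuous and the marginal distribution unimodal with mode 0. If the process and its derivative have second moments $\sigma^2$ and $\lambda^2$, the probability that its absolute value reaches $v$ is at most $K(T\lambda/\sigma)\,\sigma^2/v^2$ for an explicit function $K$. We construct processes that attain this bound whenever it is at most 1/3. They show that the gain from unimodality decays exponentially in $T\lambda/\sigma$. For symmetric unimodal marginals and asymmetric limits we prove a first moment version, which is sharp whenever it is at most 1/4. In that range, and for symmetric limits, the gain vanishes altogether once the expected variation of the path over the window reaches twice the first absolute moment.

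## 1. Introduction

In 1823 Gauß [5] published a bound for a random variable $X$ that is unimodal with mode 0. Two centuries later Klaassen [9] presented its first moment companion. The two inequalities read

$$P(|X|\ge v)\le \frac49\,\frac{E X^2}{v^2},\qquad P(|X|\ge v)\le \frac{E|X|}{2v},\qquad v>0. \tag{1}$$

Sellke and Sellke [11] treated general moments. Asymmetric intervals were studied by Semenikhin [12], by Ion, Klaassen and van den Heuvel [7], and in [9]. Recent sharp bounds under other shape assumptions are given in [6].

One motivation mentioned in [9] is the control chart. A chart that monitors a signal continuously gives an alarm as soon as the signal leaves an interval, whereas (1) concerns a single instant. We ask how far (1) can be strengthened to cover a whole time window.

Throughout, $X=(X_t)$ is a strictly stationary process with locally absolutely continuous paths, and $T>0$. For $0<u\le v$ we write

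$$P_T(u,v)=P\big(X_t\le -u\ \text{ or }\ X_t\ge v\ \text{ for some } t\in[0,T]\big).$$

In Section 2 the quantities

$$\sigma^2=EX_0^2,\qquad \lambda^2=E\int_0^1\dot X_t^2\,dt,\qquad \tau=\frac{T\lambda}{\sigma}$$

are assumed positive and finite. Thus $\lambda^2$ is the second spectral moment, and $\tau$ measures the window on the time scale of the process.

The Bienaymé–Chebyshev inequality was extended to correlated variables by Berge [2] and by Olkin and Pratt [10], and to processes by Whittle [14] and by Birnbaum and Marshall [3]. The closest predecessor of our results is Whittle's inequality, which in the stationary case reads

$$P_T(v,v)\le (1+\tau)\,\frac{\sigma^2}{v^2}. \tag{2}$$

Multivariate Gauß inequalities are available as well [1, 4, 13], but they assume unimodality of a joint distribution. We assume it only for $X_0$. We are not aware of an earlier sharp maximal inequality under this assumption.

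One might hope to multiply (2) by 4/9. This fails for every $\tau>0$. For $\tau\le\pi/\sqrt8$ the correct inequality is

$$P_T(v,v)\le K(\tau)\,\frac{\sigma^2}{v^2},\qquad K(\tau)=\frac49\Big(1+\Big(\frac\tau\pi\Big)^{2/3}\Big)^3. \tag{3}$$

For longer windows $K$ has a different form, and the extremal marginal density is no longer uniform. Section 2 determines $K$ for all $\tau$ and constructs the extremal processes. It also compares $K$ with the best constant $K_0$ that is valid without unimodality, and shows that

$$\tanh(\tau/2)\le K(\tau)/K_0(\tau)\le 1. \tag{4}$$

Section 3 treats first moments and asymmetric limits for symmetric marginals.

As in [7, 9], unimodality enters through Khintchine's representation [8]. The other ingredients are classical too: the action bound of one-dimensional mechanics, and Abel's solution of the tautochrone problem.

## 2. Gauß's inequality for stationary processes

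We first reduce the exit probability to an expectation under the marginal distribution. This step does not use unimodality.

**Theorem 2.1 (Window inequality).** *Let $p\in\{1,2\}$ and $\beta>0$. Let $a$ be a nonnegative Borel function with $a\ge1$ outside $(-u,v)$. Suppose that every absolutely continuous $x:[0,\ell]\to[-u,v]$ with $x(0),x(\ell)\in\{-u,v\}$ satisfies*

$$\int_0^\ell\big(a(x(t))+\beta|\dot x(t)|^p\big)\,dt\ \ge\ \ell\wedge T. \tag{5}$$

*Then*

$$P_T(u,v)\le Ea(X_0)+\beta\,E\int_0^1|\dot X_t|^p\,dt. \tag{6}$$

*For $p=2$ and $u=v=1$, condition (5) holds if $a$ is even, nondecreasing on $[0,1]$, and*

$$T a(m)+4\sqrt\beta\int_m^1\sqrt{a(z)-a(m)}\,dz\ \ge\ T,\qquad 0\le m\le1. \tag{7}$$

*Proof of Theorem 2.1.* Fix a path and an integer $N>T$. Let $C$ be the closed set of $t\in[0,N]$ with $X_t\notin(-u,v)$. Let $H$ be the set of $t\in[0,N-T]$ for which $[t,t+T]$ meets $C$.

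If $C$ is empty, so is $H$. Otherwise $[0,N]\setminus C$ consists of an initial interval, a final interval, and countably many gaps with both endpoints in $C$. The set $H$ has measure at most $T$ in the initial interval and misses the final one. In a gap of length $\ell$ it has measure at most $\ell\wedge T$. By (5), and since $a(X_t)\ge1$ on $C$,

$$|H|\le T+\int_0^N\big(a(X_t)+\beta|\dot X_t|^p\big)\,dt .$$

Stationarity gives $E|H|=(N-T)P_T(u,v)$. Taking expectations, dividing by $N$ and letting $N\to\infty$ we obtain (6).

For the last statement put $m=\min|x(t)|$. We have

$$a(x)+\beta\dot x^2\ge a(m)+2\sqrt\beta\,\sqrt{a(x)-a(m)}\;|\dot x|. \tag{8}$$

The function $|x|$ travels from 1 to $m$ and back. By (7) and (8), the integral in (5) is therefore at least $\ell a(m)+T(1-a(m))_+\ge \ell\wedge T$. ∎

All our examples are mixtures of constant paths and $T$-periodic paths. A periodic path is always shifted by an independent phase that is uniform on $[0,T]$, which makes it stationary. If it touches a limit, it does so in every window of length $T$.

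We write $D(r)=\operatorname{arcosh}(1/r)$ for $0<r\le1$. The next result is the sharp form of (2). It serves as our benchmark, and we make no claim of priority for it.

**Theorem 2.2 (Chebyshev's inequality for a window).** *Without any shape assumption,*

$$P_T(v,v)\le K_0(\tau)\frac{\sigma^2}{v^2},\qquad K_0(\tau)=\min_{s>0}\Big(s+\frac{\tau^2}{4s}\Big)\coth s .$$

*If the bound is at most 1, it is attained by a process with the given $\sigma$ and $\lambda$.*

*Proof of Theorem 2.2.* By scaling we may take $v=1$. Put $\alpha=s\coth s\ge1$, $a(x)=\alpha x^2$ and $\beta=\alpha T^2/(4s^2)$. The left hand side of (7) equals $\alpha T$ times

$$m^2+\frac2s\int_m^1\sqrt{z^2-m^2}\,dz .$$

This function has derivative $2m(1-D(m)/s)$. It is thus minimal at $m=1/\cosh s$, where its value is $(\tanh s)/s=1/\alpha$. So (7) holds, and (6) gives the inequality for every $s$.

With probability $w$ let $X$ follow the periodic extension of $\cosh(2st/T)/\cosh s$, $|t|\le T/2$. Otherwise let $X=0$. Then

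$$\sigma^2=w\,\frac{\sinh2s+2s}{4s\cosh^2s},\qquad \tau^2=4s^2\,\frac{\sinh 2s-2s}{\sinh2s+2s},$$

and $\alpha\sigma^2+\beta\lambda^2=w=P_T(1,1)$. As $s$ varies, $\tau$ takes every positive value. ∎

We now bring in unimodality. If $X_0$ is unimodal with mode 0, Khintchine's theorem states that $|X_0|$ is distributed as $UY$. Here $U$ is uniform on $(0,1)$ and independent of $Y\ge0$. Conditioning on $Y$ shows that an even function $h$ with $E|h(X_0)|<\infty$ satisfies

$$h(0)\le 0\ \text{ and }\ \int_0^yh(x)\,dx\le0\ \text{ for all } y>0\quad\Longrightarrow\quad Eh(X_0)\le0. \tag{9}$$

This plays the part that Volkov's inequality plays in [9].

**Theorem 2.3 (Gauß's inequality for short windows).** *Let $X_0$ be unimodal with mode 0. Assume $\tau\le\pi/\sqrt8$ and put $\kappa=(\tau/\pi)^{2/3}\le\frac12$. Then*

$$P_T(v,v)\le\begin{cases}\dfrac49(1+\kappa)^3\dfrac{\sigma^2}{v^2}, & v\ge \dfrac{2(1+\kappa)\sigma}{\sqrt3},\\[3mm] 1+\kappa-\dfrac{v}{\sqrt3\,\sigma}, & \sqrt3\,\kappa\sigma\le v\le\dfrac{2(1+\kappa)\sigma}{\sqrt3},\\[3mm] 1,& 0<v\le\sqrt3\,\kappa\sigma .\end{cases} \tag{10}$$

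*For every $v$, equality is attained by a process with the given $\sigma$ and $\lambda$ and a symmetric unimodal marginal.*

**Remark 2.1.** As $\kappa\downarrow0$, (10) becomes the complete Gauß inequality. The second line of (10) is tangent to the first, so (3) holds for all $v$. The first line applies precisely when its value is at most $(1+\kappa)/3$.

*Proof of Theorem 2.3.* It suffices to treat $v\ge\sqrt3\kappa\sigma$, because the example for $v=\sqrt3\kappa\sigma$ also settles all smaller $v$. Take $v=1$ and put

$$b=\frac{3}{2(1+\kappa)}\vee\sqrt3\,\sigma\ \ge 1,\qquad \delta=\kappa b\le1,$$

$$a(x)=\Big(1-\frac{(1-|x|)_+^2}{\delta^2}\Big)_+,\qquad \beta=\frac{T^2}{\pi^2\delta^2}.$$

For $1-\delta\le m\le1$ the integral in (7) equals $\pi(1-m)^2/(4\delta)$, so (7) holds with equality. For smaller $m$ the left hand side of (7) is the same as for $m=1-\delta$.

Next put

$$\alpha=\frac{3/2-\delta}{b^3},\qquad \alpha_0=1-\alpha b^2=1+\kappa-\frac3{2b}\ge0,\qquad h(x)=a(x)-\alpha_0-\alpha x^2 .$$

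The function $h$ is nonpositive on $[0,1-\delta]$, concave on $[1-\delta,1]$, and equal to $\alpha(b^2-x^2)$ on $[1,\infty)$. Hence it is successively nonpositive, nonnegative and nonpositive on $[0,\infty)$, with the last change at $b$. Moreover,

$$\int_0^bh(x)\,dx=\Big(b-1+\frac{2\delta}3\Big)-b+\frac23\alpha b^3=0 .$$

So (9) applies, and (6) yields

$$P_T(1,1)\le\alpha_0+\alpha\sigma^2+\kappa\sigma^2/b^2 .$$

The two possible values of $b$ give the first two lines of (10).

For sharpness let $R$ have density $r/\sqrt{1-r^2}$ on $(0,1)$, and consider the periodic path

$$x(t)=1-\delta R\,|\sin(\pi t/T)| .$$

The variable $R$ is distributed as the distance from a uniform point on the unit sphere in $\mathbb R^3$ to an axis. With a uniform phase, $R|\sin(\pi t/T)|$ is therefore distributed as the absolute value of a coordinate of that point. By Archimedes' theorem this is uniform on $(0,1)$. So the path has a uniform marginal on $(1-\delta,1)$. Since $ER^2=2/3$, its mean squared derivative is $\pi^2\delta^2/(3T^2)$.

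Put $w=3\sigma^2/b^2\le1$. Choose

- this periodic path with probability $w\delta/b$;
- a constant path with its value drawn from the subprobability density $w/b$ on $(0,1-\delta)\cup(1,b)$;
- the zero path with probability $1-w$.

Finally multiply by an independent random sign. The marginal is a mixture of an atom at 0 and the uniform distribution on $(-b,b)$, and it has second moment $\sigma^2$. Furthermore,

$$T^2\lambda^2=\frac{w\pi^2\delta^3}{3b}=\pi^2\kappa^3\sigma^2,\qquad P_T(1,1)=w\,\frac{b-1+\delta}{b}.$$

The first identity says that $\tau$ has the prescribed value. The second is the right hand side of (10). ∎

Beyond $\tau=\pi/\sqrt8$ we would have $3/(2(1+\kappa))<1$, so the uniform part of this example would no longer reach the limit. The replacement is a family of paths that all have the same period but are not sinusoidal. For $0<\theta\le\pi/2$ define

$$c=\sin\theta,\qquad L=D(c)=\log\cot\frac\theta2,\qquad s=s(\theta)=L+\frac{\theta-\sin\theta\cos\theta}{2\sin^3\theta}. \tag{11}$$

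**Theorem 2.4 (Gauß's inequality for long windows).** *Let $X_0$ be unimodal with mode 0, and assume $\tau\ge\pi/\sqrt8$. Then $P_T(v,v)\le K(\tau)\sigma^2/v^2$ with*

$$K(\tau)=\min_{0<\theta\le\pi/2}\ \frac{2\sin\theta}{\theta+\sin\theta\cos\theta}\Big(s(\theta)+\frac{\tau^2}{4s(\theta)}\Big). \tag{12}$$

*If the bound is at most $1/2$, it is attained by a process with the given $\sigma$ and $\lambda$. The marginal of this process consists of an atom at 0 and a density on $(-v,v)$ proportional to*

$$\arcsin\Big(1\wedge\frac{v\sin\theta}{|x|}\Big),$$

*where $\theta$ is a minimizer in (12).*

*Proof of Theorem 2.4.* Take $v=1$ and fix $\theta$. Since $D'(r)=-1/(r\sqrt{1-r^2})$, integration by parts gives

$$\int_0^cr^2\big(s-D(r)\big)\,dr=0,\qquad\text{and in particular } s>L. \tag{13}$$

We shall repeatedly use

$$\int_q^r\frac{y\,dy}{\sqrt{(r^2-y^2)(y^2-q^2)}}=\frac\pi2,\qquad 0\le q<r. \tag{14}$$

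**A. A change of scale.** Let $\nu$ be the measure on $[c,1]$ with mass $s-L$ at $c$ and density $-D'$ on $(c,1)$. Its tail $D_c(r)=\nu((r,\infty))$ equals $s$ for $r<c$, equals $D(r)$ for $c\le r\le 1$, and vanishes for $r>1$. For $0\le y\le1$ define

$$G(y)=1-\frac2\pi\int\sqrt{(r^2-y^2)_+}\ \nu(dr)=1-\frac2\pi\int_0^\infty D_c\big(\sqrt{y^2+z^2}\big)\,dz .$$

The function $G$ is absolutely continuous and strictly increasing, with

$$G'(y)=\frac2\pi\int_{(y,1]}\frac{y}{\sqrt{r^2-y^2}}\,\nu(dr).$$

By (14) and Tonelli's theorem,

$$\int_q^1\frac{G'(y)\,dy}{\sqrt{y^2-q^2}}=D_c(q),\qquad 0<q<1. \tag{15}$$

Writing $\sqrt{y^2-q^2}=\int_q^y r(y^2-r^2)^{-1/2}dr$ we deduce

$$\int_q^1\sqrt{y^2-q^2}\;G'(y)\,dy=\int_q^1rD_c(r)\,dr,\qquad 0\le q\le 1. \tag{16}$$

If $\nu$ is replaced by the measure with density $-D'$ on all of $(0,1)$, the formula for $G'$ gives the constant 1. This follows from the substitution $r\mapsto1/r$ and (14). That measure therefore produces the identity function in place of $G$. Subtracting, we find $G(y)=y$ on $[c,1]$ and

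$$\Delta(y):=y-G(y)=\frac2\pi\int_0^{\sqrt{c^2-y^2}}\Big(s-D\big(\sqrt{y^2+z^2}\big)\Big)dz,\qquad 0\le y\le c .$$

The ratio

$$\frac{\Delta(y)}{\sqrt{c^2-y^2}}=\frac2\pi\int_0^1\Big(s-D\big(\sqrt{y^2(1-z^2)+c^2z^2}\big)\Big)dz$$

is strictly increasing in $y$. Polar coordinates and (13) give $\int_0^cy\Delta(y)\,dy=0$. So $\Delta$ changes sign exactly once on $[0,c)$, from negative to positive. In particular $x_0=G(0)$ is positive.

Define $\eta(x)=0$ on $[0,x_0]$, $\eta(x)=G^{-1}(x)$ on $[x_0,1]$, and $\eta(x)=x$ for $x\ge1$. Then $\eta(x)=x$ for all $x\ge c$. On $[0,c]$ the function $\eta(x)^2-x^2$ is first nonpositive and then nonnegative. Furthermore,

$$\int_0^c\eta(x)^2dx=\int_0^cy^2G'(y)\,dy=\frac{c^3}3+2\int_0^cy\Delta(y)\,dy=\frac{c^3}3. \tag{17}$$

Hence (9) yields

$$E\,\eta(|X_0|)^2\le\sigma^2. \tag{18}$$

**B. The inequality.** Define $\alpha$ by

$$\frac1\alpha=\frac2s\int_0^1rD_c(r)\,dr=\frac{sc^2+\cos\theta-c^2L}{s}=\frac{\theta+c\cos\theta}{2cs}. \tag{19}$$

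Since $D_c\le s$, we have $\alpha\ge1$. Put $a(x)=\alpha\,\eta(|x|)^2$ and $\beta=\alpha T^2/(4s^2)$. With $q=\eta(m)$, it follows from (16) that the left hand side of (7) equals

$$\alpha T\Big(q^2+\frac2s\int_q^1rD_c(r)\,dr\Big)\ \ge\ \alpha T\,\frac2s\int_0^1rD_c(r)\,dr=T. \tag{20}$$

Equality holds in (20) for $q\le c$. Now (6) and (18) give

$$P_T(1,1)\le\alpha\sigma^2+\beta\lambda^2=\alpha\Big(1+\frac{\tau^2}{4s^2}\Big)\sigma^2. \tag{21}$$

The coefficient of $\sigma^2$ is the function of $\theta$ that appears in (12).

**C. The extremal process.** For $0<q<c$ define $x_q(t)$ by

$$|t|=\frac T{2s}\int_{G(q)}^{x_q(t)}\frac{dz}{\sqrt{\eta(z)^2-q^2}} .$$

By (15), this path reaches 1 at $|t|=T/2$, whatever the value of $q$. Extend it periodically. It is Lipschitz and satisfies $\beta\dot x_q^2=a(x_q)-a(G(q))$. Thus equality holds in (8) and (20), and the average of $a(x_q)+\beta\dot x_q^2$ over a period is 1.

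Choose $q$ uniformly from $(0,c)$. At $x\in(x_0,1)$ the resulting stationary process has marginal density

$$\frac1{sc}\int_0^{c\wedge\eta(x)}\frac{dq}{\sqrt{\eta(x)^2-q^2}}=\frac1{sc}\arcsin\Big(1\wedge\frac cx\Big)=:f(x).$$

Here we used that $\eta(x)\le c$ for $x\le c$, and $\eta(x)=x$ otherwise. Extend $f$ to $(0,1)$ by the same formula. It is nonincreasing, and integration by parts gives

$$\int_0^1f(x)\,dx=\frac{\theta+cL}{sc},\qquad m_2:=\int_0^1x^2f(x)\,dx=\frac{2\theta+c\cos\theta+c^3L}{6sc}. \tag{22}$$

By (11), the inequality $\int_0^1f\le2$ is equivalent to $c^3L\ge(c-\theta\cos\theta)\cos\theta$. The latter holds because $L=\operatorname{artanh}(\cos\theta)\ge\cos\theta$ and $c-\theta\cos\theta\le c-c\cos^2\theta=c^3$.

For $0<w\le1/2$ we may therefore choose

- the periodic process just described with probability $w$;
- a constant path with its value drawn from the subprobability density $wf$ on $(0,x_0)$;
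- the zero path with the remaining probability.

Multiply by an independent random sign. The marginal is symmetric and unimodal, with $\sigma^2=wm_2$, and $P_T(1,1)=w$.

As $f$ is constant on $(0,c)$, (17) shows that equality holds in (18). The function $a$ vanishes on the constant paths, so

$$\alpha\sigma^2+\beta\lambda^2=Ea(X_0)+\beta\lambda^2=w .$$

Thus (21) is an equality. Solving for $\tau$ with the help of (19) and (22) we get

$$\tau^2=4s^2\Big(\frac1{\alpha m_2}-1\Big)=4s^2\,\frac{\theta+2c\cos\theta-c^3L}{2\theta+c\cos\theta+c^3L}.$$

This expression is continuous in $\theta$. It equals $\pi^2/8$ at $\theta=\pi/2$. It tends to infinity as $\theta\downarrow0$, because $s\ge L\to\infty$ and the last fraction tends to 1. Hence every $\tau\ge\pi/\sqrt8$ occurs for some $\theta$.

The corresponding process satisfies (21) for all parameter values, with equality at this $\theta$. So this $\theta$ is a minimizer in (12), and $w=K(\tau)\sigma^2$. As $w\in(0,1/2]$ is arbitrary, the proof is complete. ∎

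**Remark 2.2 (The size of the gain).** We have $K(\tau)\ge\tau$ for all $\tau$. In (12) this follows from $2\sin\theta\ge\theta+\sin\theta\cos\theta$ and $s+\tau^2/(4s)\ge\tau$. In (3) it follows because $K(\tau)/\tau$ is decreasing on $(0,\pi/\sqrt8]$ and $K(\pi/\sqrt8)=3/2$. The extremal processes show that $K\le K_0$, and the choice $s=\tau/2$ gives $K_0(\tau)\le\tau\coth(\tau/2)$. This proves (4).

Consequently, unimodality cannot lower the best constant by more than a fraction $2e^{-\tau}$. Also $K(\tau)>\frac49(1+\tau)$ for all $\tau>0$. For short windows this follows from $3\kappa>\pi\kappa^{3/2}=\tau$, and for long windows from $K(\tau)\ge\tau$. Some rounded values are given below.

| $\tau$ | $0+$ | 0.1 | 0.5 | 1 | 2 | 4 |
|---|---|---|---|---|---|---|
| Whittle's $1+\tau$ | 1 | 1.1 | 1.5 | 2 | 3 | 5 |
| $K_0(\tau)$ | 1 | 1.06 | 1.30 | 1.64 | 2.39 | 4.12 |
| $K(\tau)$ | 0.44 | 0.59 | 0.96 | 1.40 | 2.27 | 4.08 |

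**Remark 2.3 (Ergodicity does not help).** Let $X$ be one of the extremal processes of Theorems 2.3 and 2.4. Form a cycle that moves linearly from 0 to $X_0$ in unit time, follows $X$ on $[0,N]$, and returns linearly to 0 in unit time. Concatenate independent copies of this cycle and add a phase uniform on $[0,N+2]$.

The result is stationary and ergodic. Its marginal is a mixture of the laws of $X_0$ and $UX_0$, so it is symmetric and unimodal. Its exit probability is at least $(N-T)/(N+2)$ times that of $X$, and its parameters $\sigma,\lambda$ converge to those of $X$ as $N\to\infty$. The bounds are thus approached by ergodic processes.

## 3. A Markov version for asymmetric limits

We now assume first moments only, and allow $u<v$. Following [9, 12], we require the marginal to be symmetric. The quantities

$$\mu=E|X_0|,\qquad \gamma=\frac T2\,E\int_0^1|\dot X_t|\,dt$$

are assumed positive and finite. Thus $2\gamma$ is the expected total variation of the path over the window.

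**Theorem 3.1 (Markov–Gauß inequality for a window).** *Let $X_0$ be symmetric and unimodal with mode 0. For $0<u\le v$,*

$$P_T(u,v)\le M:=\min_{0<\delta\le u}\Big\{\mu\max\Big(\frac1{u+v-\delta},\frac1{4u-2\delta}\Big)+\frac\gamma\delta\Big\}. \tag{23}$$

*If $M\le1/4$, then $M$ is the supremum of $P_T(u,v)$ over all such processes with the given $\mu$ and $\gamma$.*

**Remark 3.1.** The minimization is elementary. Put $\rho=\sqrt{\gamma/\mu}$. For $v\le2u$,

$$M=\begin{cases}\dfrac{(\sqrt\mu+\sqrt\gamma)^2}{u+v},&\rho\le u/v,\\[3mm] \dfrac\mu v+\dfrac\gamma u,&\rho\ge u/v.\end{cases}$$

For $v>2u$, with $\rho_*=(3u-v)_+/(2v-2u)$,

$$M=\begin{cases}\dfrac{(\sqrt\mu+\sqrt\gamma)^2}{u+v},&\rho\le\rho_*,\\[3mm] \dfrac\mu{2(v-u)}+\dfrac\gamma{3u-v},&\rho_*<\rho<\sqrt2\rho_*,\\[3mm] \dfrac{(\sqrt\mu+\sqrt{2\gamma})^2}{4u},&\sqrt2\rho_*\le\rho\le1/\sqrt2,\\[3mm] \dfrac\mu{2u}+\dfrac\gamma u,&\rho\ge1/\sqrt2 .\end{cases}$$

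**Remark 3.2 (Complete loss of the gain).** Take $u=v=\delta$ in (24) below. Then $a(x)\le|x|/v$, so $P_T(v,v)\le(\mu+\gamma)/v$ holds without any shape assumption. This bound coincides with $M$ exactly when $\gamma\ge\mu$. So if $\gamma\ge\mu$ and $(\mu+\gamma)/v\le1/4$, symmetry and unimodality together give no improvement at all.

**Remark 3.3.** As $\gamma\downarrow0$, $M$ tends to $\mu\max\{1/(u+v),1/(4u)\}$. For $u>\mu$ this is the bound of [9, Theorem 3.2]. We do not rely on that theorem, and for $u<\mu$ it needs correction. Indeed, the equal mixture of the uniform distributions on $(-1,1)$ and $(-3,3)$ has $\mu=1$ and gives probability $1/2$ to the complement of $(-1/4,2)$. The bound stated there is $4/9$.

*Proof of Theorem 3.1.* For $0<\delta\le u$ write

$$b_1=u+v-\delta\ge v,\qquad b_2=2u-\delta\ge u,\qquad \varphi(\delta)=\max\Big(\frac1{b_1},\frac1{2b_2}\Big).$$

**A. The inequality.** Let $r(x)$ be the distance from $x$ to the complement of $(-u,v)$. Put

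$$a(x)=\big(1-r(x)/\delta\big)_+,\qquad\beta=\frac T{2\delta}.$$

For a path as in (5), let $m$ be the maximum of $r(x(t))$. The path has total variation at least $2m$. The integral in (5), with $p=1$, is therefore at least $\ell(1-m/\delta)_++Tm/\delta\ge\ell\wedge T$. Theorem 2.1 gives

$$P_T(u,v)\le Ea(X_0)+\gamma/\delta. \tag{24}$$

Since $\delta\le u$, we have $a(0)=0$ and $\int_{-y}^ya(x)\,dx=A_u(y)+A_v(y)$, where

$$A_z(y)=\begin{cases}(y-z+\delta)_+^2/(2\delta),&y\le z,\\ y-z+\delta/2,&y\ge z.\end{cases}$$

The law of $X_0$ is a mixture of an atom at 0 and uniform distributions on intervals $(-y,y)$. To prove $Ea(X_0)\le\mu\varphi(\delta)$ it thus suffices to show that

$$Q(y):=\frac{A_u(y)+A_v(y)}{y^2}\le\varphi(\delta),\qquad y>0 .$$

We distinguish four ranges.

- For $y\ge v$ we have $Q(y)=(2y-b_1)/y^2\le1/b_1$.
- For $u\le y\le v-\delta$ we have $Q(y)=(y-b_2/2)/y^2\le1/(2b_2)$.
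- For $u\vee(v-\delta)\le y\le v$, the function
$$y^3Q'(y)=2u-\delta-y+(v-\delta)(y-v+\delta)/\delta$$
is affine, and equals $2(u-\delta)\ge0$ at $y=v$. So $Q$ is maximal at an endpoint of this range. If the left endpoint is $v-\delta\ge u$, both endpoints have already been covered. Otherwise the left endpoint is $u$, where the affine function is nonnegative as well, and then $Q\le Q(v)$.
- On $(0,u]$ both $A_u(y)/y^2$ and $A_v(y)/y^2$ are nondecreasing, so $Q\le Q(u)$.

This proves (23).

**B. Sharpness.** Let $\delta$ be a minimizer in (23). The two convex functions whose maximum is $\varphi$ have derivatives $1/b_1^2$ and $1/(2b_2^2)$. The first order condition at $\delta$ therefore provides nonnegative $\mu_1,\mu_2,\gamma_0$ with

$$\mu=\mu_1+\mu_2,\qquad \gamma=\frac{\mu_1\delta^2}{b_1^2}+\frac{\mu_2\delta^2}{2b_2^2}+\gamma_0. \tag{25}$$

Here $\mu_i=0$ unless the $i$-th function attains the maximum, and $\gamma_0=0$ unless $\delta=u$.

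Let $F$ be the mixture of the uniform distributions on $(-b_i,b_i)$, with weights $w_i=2\mu_i/b_i$, and an atom at 0. Mark the following parts of $F$, and assign a limit to each.

- In the first component, mark $x\le-u+\delta$, with limit $-u$, and $x\ge v-\delta$, with limit $v$.
- In the second component, mark $x\le-u+\delta$, with limit $-u$.
- In the atom, mark a mass $w_0=\gamma_0/u$, with limit $-u$.

By (25) the total marked mass is

$$w_1\frac{u+v}{2b_1}+w_2\frac u{2b_2}+w_0=\frac{\mu_1}{b_1}+\frac{\mu_2}{2b_2}+\frac\gamma\delta=M .$$

The left hand side is at least $w_1/2+w_2/4+w_0$. So $M\le1/4$ implies $w_0+w_1+w_2\le1$, and the construction is possible. The first absolute moment of $F$ is $\mu$. Over the marked points inside $(-u,v)$, the distance to the assigned limit has integral $\gamma$, again by (25).

Draw a point $x$ from $F$, together with its mark. If $x$ is unmarked or lies outside $(-u,v)$, take the constant path $x$. Otherwise take the $T$-periodic path that rests at $x$, except for one round trip per period to the assigned limit at speed $1/\varepsilon$. This is possible for $\varepsilon<T/(2u)$. The resulting process has exit probability at least $M$, and its expected variation over the window is $2\gamma$.

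The round trips contribute a marginal density of at most $2\varepsilon/T$. They stay within a set on which the density of $F$ is bounded away from zero. The marginal law $F_\varepsilon$ of the process therefore satisfies $F_\varepsilon\le(1+C\varepsilon)F$ as measures, for a constant $C$ that does not depend on $\varepsilon$.

Use this process with probability $1/(1+C\varepsilon)$. Otherwise use a constant path drawn from the remaining measure $F-F_\varepsilon/(1+C\varepsilon)$. The marginal is now exactly $F$. Finally, speed up time by the factor $1+C\varepsilon$. This restores the value $\gamma$ and cannot decrease the exit probability, which is thus at least $M/(1+C\varepsilon)$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

**Remark 3.4.** Sharpness is not claimed when the bound of Theorem 2.4 exceeds $1/2$ or that of Theorem 3.1 exceeds $1/4$. We have also not determined the second moment bound for $u<v$, which would extend Semenikhin's inequality to a window.
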